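# MINIMAX THEOREMS ON EMPIRICAL PROCESSES OF STRONG MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Let $F_n$ be the empirical distribution function of $n$ consecutive terms of a strictly stationary sequence with continuous marginal distribution function $F$. Billingsley [2] found a Gaussian limit for $n^{1/2}(F_n-F)$ under a $\phi$-mixing condition. Yoshihara [18] obtained this limit under strong mixing with $\alpha(k)=O(k^{-3-\delta})$, and Rio [15] with $\alpha(k)=O(k^{-1-\delta})$. We ask whether it is the smallest error with which $F$ can be estimated, when all that is known about the dependence is a bound $\alpha(k)\le a_k$, where $0<a_k=O(k^{-1-\delta})$. The loss is a bounded, continuous, nondecreasing function of the normalized Kolmogorov distance.

We prove that $F_n$ is asymptotically minimax for every such bound. This extends the theorem of Dvoretzky, Kiefer and Wolfowitz [8] to strong mixing sequences. Local efficiency turns out to depend on the rate. If $a_k$ is a multiple of $k^{-\theta}$, $\theta>1$, then the local minimax theorem and the convolution theorem hold at every law which satisfies the bound strictly and with a power to spare. If $a_k$ is a multiple of $\exp(-ck^\gamma)$, $0<\gamma\le1$, there are such laws at which the local risk of $F_n$ can be reduced by an arbitrarily large factor (Section 6).

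**1. The main results.** Let $\{x_j,-\infty<j<\infty\}$ be the coordinates of $R^Z$, and let $\mathfrak M_i^j$ be the $\sigma$-algebra generated by $x_i,\dots,x_j$. For a strictly stationary law $Q$, let $F_Q$ be the distribution function of $x_0$, and put

$$\alpha_Q(k)=\sup\{|Q(A\cap B)-Q(A)Q(B)|:\ A\in\mathfrak M_{-\infty}^0,\ B\in\mathfrak M_k^\infty\},\qquad k\ge1 .$$

Throughout, $a=\{a_k\}$ is a sequence with

$$a_k>0,\qquad a_k=O(k^{-\theta})\quad\text{for some }\theta>1. \tag{1}$$

The model $\mathcal P(a)$ consists of all strictly stationary $Q$ such that $F_Q$ is continuous and $\alpha_Q(k)\le a_k$ for all $k$. We give it the topology defined by the total variation distances

$$d_m(P,Q)=\sup\{|P(A)-Q(A)|:\ A\in\mathfrak M_1^m\},\qquad m\ge1 .$$

For bounded Borel functions $f,h$, write

$$S_n(f)=\sum_{i=1}^nf(x_i),\qquad \Gamma_Q(f,h)=\sum_{k=-\infty}^\infty \mathrm{Cov}_Q(f(x_0),h(x_k)).$$

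Under $Q\in\mathcal P(a)$, the process $Y_n=n^{1/2}(F_n-F_Q)$ converges weakly to the centered Gaussian process $Y_Q$ with covariance $\Gamma_Q(1_{(-\infty,s]},1_{(-\infty,t]})$. This is Billingsley's theorem in the form given by Rio (Theorem 7.2 in [15]; see also [6]).

Fix a bounded, continuous, nondecreasing function $\ell$ on $[0,\infty)$ with $\ell(0)=0$, and let $\|\cdot\|$ be the supremum norm. An estimator $T_n$ is a right continuous function on $R$ depending measurably on $x_1,\dots,x_n$. For $\mathcal U\subset\mathcal P(a)$, put

$$R_n(T_n,\mathcal U)=\sup_{Q\in\mathcal U}E_Q\,\ell(n^{1/2}\|T_n-F_Q\|),\qquad R_n(\mathcal U)=\inf_{T_n}R_n(T_n,\mathcal U).$$

Finally, let $R(Q)=E\,\ell(\|Y_Q\|)$.

For independent observations, the asymptotic minimax property of $F_n$ was proved in [8] and extended by Millar [12]. The convolution theorem is due to Beran [1]. Penev [14] and Greenwood and Wefelmeyer [9], [10] proved the efficiency of empirical estimators for Markov chains and studied it for Gibbs fields. Their alternatives come from perturbing a transition kernel or an interaction, and a law in $\mathcal P(a)$ comes with no such description. Müller [13] treats general dependent data by tilting the law of the whole sample, but his alternatives are not required to be stationary or to obey a mixing bound. As far as we know, the exact asymptotic minimax risk in $\mathcal P(a)$ has not been determined before.

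**Theorem 1.** *Suppose that* (1) *holds. For every nonempty open set $\mathcal U\subset\mathcal P(a)$, and in particular for $\mathcal U=\mathcal P(a)$,*

$$\lim_{n\to\infty}R_n(\mathcal U)=\lim_{n\to\infty}R_n(F_n,\mathcal U)=\sup_{Q\in\mathcal U}R(Q). \tag{2}$$

Efficiency at a single law $P$ is a finer question. It concerns only those laws which $n$ observations cannot reliably distinguish from $P$. For $0<\eta<1$, put

$$\mathcal U_n(P,\eta)=\{Q\in\mathcal P(a):\ d_n(P,Q)\le1-\eta\}.$$

For independent sequences these sets correspond to the usual Hellinger balls with radius of order $n^{-1/2}$. We call $P\in\mathcal P(a)$ an *inner point* if

$$\alpha_P(k)<a_k\ \text{ for all }k,\qquad \alpha_P(k)=O(a_k^{1+\delta})\ \text{ for some }\delta>0 .$$

**Theorem 2.** *Let $a_k=a_1k^{-\theta}$ with $\theta>1$, and let $P$ be an inner point of $\mathcal P(a)$. Then*

$$\lim_{n\to\infty}R_n(F_n,\mathcal U_n(P,\eta))=R(P)\qquad(0<\eta<1) \tag{3}$$

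*and*

$$\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}R_n(\mathcal U_n(P,\eta))=R(P). \tag{4}$$

*Moreover, fix $t_1,\dots,t_d$. Suppose that $n^{1/2}(T_n(t_i)-F_{Q_n}(t_i))_{i\le d}$ has the same limit law $\mathcal L$ under every sequence $Q_n\in\mathcal P(a)$ with $\limsup d_n(P,Q_n)<1$. Then $\mathcal L$ is the convolution of the law of $(Y_P(t_i))_{i\le d}$ with some probability law.*

Neither a Markov property, nor densities, nor absolute regularity is assumed. Every law covered by Rio's theorem is an inner point for suitable $a_1$ and $\theta$. Theorem 3 in Section 6 shows that (4) is false for exponential rates.

**2. Two lemmas.** The letter $C$ denotes constants which do not depend on $n$ and may change from line to line. We quote three known results.

(A) (See [15], Chapter 1, and [5].) Let $\xi,\zeta$ be measurable with respect to two $\sigma$-algebras with mixing coefficient $\alpha$. If both take values in $[0,1]$, then $|\mathrm{Cov}(\xi,\zeta)|\le\alpha$. In general, Davydov's inequality gives $|\mathrm{Cov}(\xi,\zeta)|\le C\alpha^{1-2/p}\|\xi\|_p\|\zeta\|_p$ for $p>2$. A pair of independent copies of a sequence has mixing coefficients at most $2\alpha(k)$.

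(B) (The Fuk–Nagaev inequality; Theorem 6.2 in [15].) Let $\xi_i$ be centered, with $|\xi_i|\le2$ and $\alpha(k)\le ck^{-\theta}$. Put $s_n^2=\sum_{i,j\le n}|\mathrm{Cov}(\xi_i,\xi_j)|$. For $r\ge1$ and $y>0$,

$$P(|\xi_1+\dots+\xi_n|\ge4y)\le4\Big(1+\frac{y^2}{rs_n^2}\Big)^{-r/2}+C(c,\theta)\,n\,r^\theta y^{-\theta-1}.$$

(C) (The Hájek–Le Cam bound; see [11] and [17], Section 3.11.) Let $\Sigma$ be a $d\times d$ covariance matrix, and let $\varepsilon>0$. There is a finite set $\Theta\subset R^d$, containing $0$, with the following property. Suppose that laws $Q_{n,u}$, $u\in\Theta$, satisfy under $Q_{n,0}$

$$\log\frac{dQ_{n,u}}{dQ_{n,0}}=u'\Delta_n-\tfrac12u'\Sigma u+o_P(1),\qquad \Delta_n\xrightarrow{\mathscr D}N(0,\Sigma). \tag{5}$$

Suppose also that $\psi_n(u)\in R^d$ and $n^{1/2}(\psi_n(u)-\psi_n(0))\to\Sigma u$. Then, for all estimators $\hat\psi_n$,

$$\liminf_n\max_{u\in\Theta}E_{n,u}\,\ell(n^{1/2}|\hat\psi_n-\psi_n(u)|_\infty)\ge E\,\ell(|N(0,\Sigma)|_\infty)-\varepsilon .$$

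We first check that Rio's theorem is uniform on $\mathcal P(a)$. The use of random signs below is his.

**Lemma 1.** *Suppose that* (1) *holds.*

(i) *For every $\varepsilon>0$,*

$$\lim_{u\downarrow0}\limsup_n\sup_{Q\in\mathcal P(a)}Q\Big(\sup_{|F_Q(s)-F_Q(t)|\le u}|Y_n(s)-Y_n(t)|>\varepsilon\Big)=0 .$$

(ii) *Let $Q_n\in\mathcal P(a)$, and let $h_n$ be uniformly bounded $R^d$-valued functions, centered under $Q_n$. If the matrices $\Gamma_{Q_n}(h_n,h_n)$ tend to $\Sigma$, then $n^{-1/2}S_n(h_n)\xrightarrow{\mathscr D}N(0,\Sigma)$ under $Q_n$.*

(iii) *$E_Q\,\ell(\|Y_n\|)\to R(Q)$ uniformly on $\mathcal P(a)$, and $R$ is continuous.*

**Proof.** (i) We may assume that $x_0$ is uniform on $[0,1]$. Let $|h|\le1$, and let $h$ vanish outside an interval of length $\tau$. The covariances of $h(x_i)$ at lag $k$ are at most $C\min(\tau,a_k)$ in absolute value, so $s_n^2\le Cn\tau^{1-1/\theta}$. By (B) with $r=4\theta/(\theta-1)$,

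$$Q(|S_n(h)-E_QS_n(h)|\ge yn^{1/2})\le C\tau^2y^{-r}+Cn^{-(\theta-1)/2}y^{-\theta-1}. \tag{6}$$

Let $M_j$ be the largest absolute increment of $Y_n$ over a dyadic interval of length $2^{-j}$. Put $\kappa=\min(1,(\theta-1)/4)$. Group these intervals according to the dyadic interval of length $2^{-\lfloor\kappa j\rfloor}$ which contains them. Add the increments in one group with independent random signs. With probability at least $1/2$, the sum is in absolute value no smaller than its largest term. Applying (6) to each choice of signs and each group, we get

$$Q(M_j\ge j^{-2})\le Cj^{2r}2^{-\kappa j}+Cj^{2\theta+2}2^{\kappa j}n^{-(\theta-1)/2}.$$

The sum of these bounds over $j_0\le j\le\log_2n$ tends to $0$ as $n\to\infty$ and then $j_0\to\infty$. Outside the corresponding events, dyadic chaining and the monotonicity of $F_n$ bound the oscillation of $Y_n$ on intervals of length $2^{-j_0}$ by $C\sum_{j\ge j_0}j^{-2}+Cn^{-1/2}$.

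(ii) Use alternate blocks of lengths $p=\lfloor n^{1/2-\kappa}\rfloor$ and $q=\lfloor n^{1/2-2\kappa}\rfloor$, where now $\kappa>0$ is so small that $na_q/p\to0$. By (A), the short blocks contribute variance $o(n)$, and the characteristic function of the sum of the long blocks factorizes up to $O(na_q/p)$. Each long block sum is bounded by $Cp=o(n^{1/2})$ and has covariance matrix $p(\Sigma+o(1))$. Lindeberg's theorem applies.

(iii) By (i), both suprema may be replaced, with a uniformly small error, by maxima over a fixed number of quantiles of $F_Q$. Then (ii), applied along subsequences, gives the uniform convergence. If $Q\to P$, then $\|F_Q-F_P\|\to0$, so the quantiles of $F_P$ may be used for $Q$ as well. Also $\Gamma_Q\to\Gamma_P$ by dominated convergence. Hence $R(Q)\to R(P)$. ∎

All our alternatives have the following form. Fix $P\in\mathcal P(a)$ and $0<\rho<1$. For each $l\ge1$, let $z_l(x_1,\dots,x_l)$ be a probability density with respect to $P$. For an interval $I$ of $l$ integers, let $z_I$ be the same function of $(x_i)_{i\in I}$, and let $\mu_I$ be the law of $(x_i)_{i\in I}$ with this density. Cut each bond $(i,i+1)$ independently with probability $\rho$, and call the set of cuts $\omega$. Given $\omega$, fill the resulting blocks $I$ independently according to $\mu_I$.

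We call the law $Q$ so obtained a *patchwork*. It is strictly stationary, and $F_Q$ is continuous. Let $I_0$ be the block which contains $0$. It has length $l$ with probability $l\rho^2(1-\rho)^{l-1}$, and the position of $0$ in it is uniform. Hence

$$E_Qh(x_0)=\sum_{l\ge1}\rho^2(1-\rho)^{l-1}E_P\,z_lS_l(h). \tag{7}$$

For events $A,B$, we shall use the identity

$$Q(A\cap B)-Q(A)Q(B)=E\,\mathrm{Cov}(1_A,1_B\mid\omega)+\mathrm{Cov}(Q(A|\omega),Q(B|\omega)). \tag{8}$$

**Lemma 2.** *For a patchwork $Q$,*

$$\alpha_Q(k)\le(1-\rho)^k\alpha_P(k)+3E\|z_{I_0}-1\|_1,$$

*where the norm is that of $L^1(P)$ and the expectation is over $\omega$.*

**Proof.** Let $A\in\mathfrak M_{-\infty}^0$ and $B\in\mathfrak M_k^\infty$. Fill the blocks containing $0$ and $k$ according to $P$ instead. This changes every probability by at most $E\|z_{I_0}-1\|_1$, and the left side of (8) by at most three times as much.

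After the change, the conditional probability of $A$ depends only on the cuts to the left of $0$, and that of $B$ only on the cuts to the right of $k$. So the last term of (8) vanishes. The conditional covariance vanishes unless the $k$ bonds between $0$ and $k$ are all uncut. In that case we integrate out the other blocks, and (A) bounds it by $\alpha_P(k)$. ∎

**3. Proof of Theorem 1.** The second equality in (2) follows from Lemma 1(iii). It remains to show that $\liminf R_n(\mathcal U)\ge R(P)$ for each $P\in\mathcal U$. Fix $t_1,\dots,t_d$, and put

$$g=(1_{(-\infty,t_i]}-F_P(t_i))_{i\le d},\qquad \Sigma=\Gamma_P(g,g). \tag{9}$$

Fix also $\rho$, an integer $L$, and $u\in R^d$. For large $n$, let $Q=Q_{n,u}$ be the patchwork with

$$z_l=1+n^{-1/2}S_l(u'g)\quad(l\le L),\qquad z_l=1\quad(l>L).$$

For $k<2L$, Lemma 2 gives $\alpha_Q(k)\le(1-\rho)a_k+O(n^{-1/2})\le a_k$ when $n$ is large. Let $k\ge2L$, $A\in\mathfrak M_{-\infty}^0$ and $B\in\mathfrak M_k^\infty$. Then $Q(A|\omega)$ depends only on the cuts to the left of $L$, and $Q(B|\omega)$ only on those to the right of $k-L$. A block containing both $0$ and $k$ has law $P$. So (8) gives $\alpha_Q(k)\le\alpha_P(k)$, and $Q\in\mathcal P(a)$. Since $d_m(P,Q)\le m\rho+O(n^{-1/2})$ for each $m$, we have $Q\in\mathcal U$ if $\rho$ is small and $n$ is large.

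By (7),

$$n^{1/2}(F_Q(t_i)-F_P(t_i))_{i\le d}=\Sigma_{\rho,L}u,\qquad \Sigma_{\rho,L}=\sum_{l\le L}\rho^2(1-\rho)^{l-1}E_PS_l(g)S_l(g)' .$$

Allow the estimator to use $\omega$ and all the blocks which meet $[1,n]$. The logarithm of the likelihood ratio is then $\sum\log z_I$, summed over these blocks. They are independent given $\omega$, and the number of those of length $l$ is asymptotic to $n\rho^2(1-\rho)^{l-1}$. Taylor's formula and the central limit theorem for bounded independent variables give (5) with the matrix $\Sigma_{\rho,L}$. By (C),

$$\liminf_nR_n(\mathcal U)\ge E\,\ell(|N(0,\Sigma_{\rho,L})|_\infty).$$

Since $l^{-1}E_PS_l(g)S_l(g)'\to\Sigma$, we have $\Sigma_{\rho,L}\to\Sigma$ as $L\to\infty$ and then $\rho\to0$. Letting $\{t_i\}$ increase to a dense set completes the proof. ∎

**4. A lemma on tilting.** The laws of Section 3 need not lie in $\mathcal U_n(P,\eta)$, because a single cut may be detectable. We must therefore take $\rho$ of order $1/n$. This forces us to tilt blocks of length of order $n$, while keeping a polynomial mixing rate inside them. The natural weight is $\exp(n^{-1/2}S_l(f))$, but rare long excursions may dominate its mean. We shall remove these excursions at each of a finite number of scales.

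In this section all expectations are under $P$. We assume that $\alpha(k)=\alpha_P(k)=O(k^{-b})$, and fix $b'$ with $1<b'<b$. Let $Ef(x_0)=0$ and $|f|\le\lambda_0$, where $\lambda_0\ge1$. Put

$$\sigma^2=\Gamma_P(f,f),\qquad s_I=n^{-1/2}\sum_{i\in I}f(x_i).$$

By (A), $Es_I^2\le v|I|/n$, where $v>0$ depends only on $P$ and $\lambda_0$.

**Lemma 3.** *Divide an interval $J$ into $N$ consecutive pieces of length $m$, the last possibly shorter. Let $\lambda\ge1$, and let $G$ be the event that $|s_D|\le\lambda$ for every piece $D$. For $p,y>0$,*

$$P(G,\ |s_J|>2y)\le4\exp(1-py+e^{p\lambda}v|J|/n)+8Ne^{p\lambda}\alpha(m).$$

**Proof.** Put $\xi_D=s_D1(|s_D|\le\lambda)$. Then $|E\xi_D|\le Es_D^2/\lambda$, and so

$$Ee^{p\xi_D}-1\le p|E\xi_D|+\lambda^{-2}(e^{p\lambda}-1-p\lambda)E\xi_D^2\le e^{p\lambda}v|D|/n .$$

Consider the odd-numbered pieces. Let $e_D$ be the conditional expectation of $e^{p\xi_D}$ given the earlier odd-numbered pieces. By (A), $E|e_D-Ee_D|\le2e^{p\lambda}\alpha(m)$. Hence, outside an event of probability at most $2Ne^{p\lambda}\alpha(m)$,

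$$\prod e_D\le\exp\sum(e_D-1)\le\exp(1+e^{p\lambda}v|J|/n).$$

The product $\prod(e^{p\xi_D}/e_D)$ has mean $1$. By Markov's inequality, $P(\sum\xi_D>y)$ is at most one quarter of the asserted bound. The same holds for the even-numbered pieces, and for $-f$. ∎

**Lemma 4.** *There are a constant $C_0$, depending only on $P,b,b',\lambda_0$, and, for all large $n$, densities $z_l$ with the following properties.*

(i) $\|z_I\|_4\le C_0e^{C_0|I|/n}$.

(ii) *For every $T$, $z_I\exp(-s_I+\sigma^2|I|/2n)\to1$ in probability, uniformly for $|I|\le Tn$.*

(iii) *Let $I=[-l,i]$ and $I'=[-l,i']$, where $l\ge0$ and $1\le k\le i'\le i$. Let $\varphi$ be $\mathfrak M_{-l}^0$-measurable and $\psi$ be $\mathfrak M_k^i$-measurable, both with values in $[0,1]$. Then*

$$|\mu_I(\varphi\psi)-\mu_{I'}(\varphi)\mu_I(\psi)|\le C_0k^{-b'}e^{C_0|I|/n}. \tag{10}$$

*The same holds with the direction of time reversed.*

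**Proof.** *Choice of constants.* Take $\varepsilon=1/(2\nu)$, with an integer $\nu\ge2$ so large that $b_1=b-(14+4b)\varepsilon$ satisfies $b_1(1-2\varepsilon)^2\ge b'$. Put

$$c=\frac{b_1-1}4,\qquad c_1=\min\Big(\frac\varepsilon4,\frac c2\Big),\qquad r=\lceil b/c_1\rceil,\qquad p_0=\frac{4r+2}{\varepsilon},\qquad p_1=4(b+1)p_0 .$$

Define lengths and thresholds by

$$m_j=\lfloor n^{1/2+j\varepsilon}\rfloor,\qquad \lambda_j=(4b/\varepsilon)^j\lambda_0\qquad(0\le j<\nu),$$

$$m_\nu=\lfloor\tau n\log n\rfloor,\qquad \lambda_\nu=p_0^{-1}\log n,\qquad\text{where }\tau=\min(1,\ v^{-1}e^{-p_1\lambda_{\nu-1}}).$$

For large $n$ and $1\le j\le\nu$, we have $\lambda_j\ge4\lambda_{j-1}$, $3m_j/m_{j-1}\le n^{2\varepsilon}$ and $m_j\ge n^{1/2}$.

The *level* of an interval $J$ with $|J|\le m_\nu$ is the least $j$ such that $|J|\le m_j$. An interval $J$ of level $j$ is *bad* if $|s_J|>\lambda_j$. It is *critical* if it is bad and contains no bad interval of lower level. No interval of level $0$ is bad, and every bad interval contains a critical one.

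*Critical intervals are rare.* Let $1\le j\le\nu$, and divide a window of length $3m_j$ into pieces of length $m_{j-1}$. A critical interval of level $j$ in the window consists of a run $J^*$ of whole pieces and at most two remainders of lower level. Hence $|s_{J^*}|>\lambda_j/2$, while $|s_D|\le\lambda_{j-1}$ for every piece $D$ of $J^*$. There are at most $n^{4\varepsilon}$ possible runs, each of length at most $m_j$.

Apply Lemma 3 with $\lambda=\lambda_{j-1}$ and $y=\lambda_j/4$. If $j<\nu$, choose $p$ so that $e^{p\lambda}=n^\varepsilon$. Then $py=b\log n$ and $e^{p\lambda}v|J^*|/n\le v$. If $j=\nu$, choose $p=p_1$. Then $py=(b+1)\log n$ and $e^{p\lambda}v|J^*|/n\le\log n$. In either case, the probability that the window contains a critical interval of level $j$ is at most

$$Cn^{4\varepsilon}(n^{-b}+n^{3\varepsilon}m_{j-1}^{-b})\le Cn^{(7+2b)\varepsilon}m_j^{-b}\le Cm_j^{-b_1}.$$

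Every interval of level $j$ which meets a given interval $D$ lies in one of at most $|D|/m_j+1$ such windows. Summing over the levels, we obtain

$$P(\text{a critical interval longer than }q\text{ meets }D)\le Cq^{-b_1}\qquad(|D|\le q), \tag{11}$$

$$P(\text{a critical interval meets }D)\le n^{-c}\qquad(|D|\le m_\nu). \tag{12}$$

*The densities.* For $|I|\le m_\nu$, put

$$w_I=e^{s_I}\,1(I\text{ contains no critical interval}),\qquad z_I=w_I/Ew_I .$$

For $|I|>m_\nu$, put $z_I=1$. Let $|I|\le m_\nu$. Lemma 3 with $m=m_{\nu-1}$, $\lambda=\lambda_{\nu-1}$ and $p=2p_0+2$ gives

$$P(w_I>e^y)\le C\exp(-(p_0+1)y+C|I|/n)+C/n\qquad(y>0),$$

because $n^{2\varepsilon}\alpha(m_{\nu-1})\le C/n$. Also $w_I^{p_0}\le e^{p_0\lambda_\nu}=n$. Integrating the tail, we get

$$\|w_I\|_{p_0}\le Ce^{C|I|/n}. \tag{13}$$

By (12) and Chebyshev's inequality,

$$Ew_I\ge\tfrac12\exp(-2(v|I|/n)^{1/2}). \tag{14}$$

This proves (i). If $|I|/n\to t<\infty$, then $s_I\xrightarrow{\mathscr D}N(0,\sigma^2t)$ by Lemma 1(ii). By (12) and (13), $P(w_I=e^{s_I})\to1$ and $Ew_I\to e^{\sigma^2t/2}$. This proves (ii).

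*Proof of* (iii). The left side of (10) is at most $1$, and $k\le|I|$. By enlarging $C_0$, we may therefore assume that $|I|\le m_\nu$ and that $k$ is large. We write $M$ for any bound of the form $Ce^{C|I|/n}$.

We use duplicate variables, as in statistical mechanics. Let $x'$ be an independent copy of $x$. By (14), it suffices to bound

$$\Xi=E\,w_I(x)\,w_{I'}(x')\,\{\varphi(x)-\varphi(x')\}\,\psi(x)$$

by $Mk^{-b'}$ in absolute value.

Put $q=\lfloor k^{1-\varepsilon}\rfloor$. Choose intervals $D_1<\dots<D_r$ of length $q$ in $(0,k)$, at distances greater than $3q$ from each other and from $0$ and $k$. Their complement in $I$ consists of intervals $J_0<\dots<J_r$. Their complement in $I'$ is the same, except for the last interval. Put

$$\beta_m=e^{s_{D_m}}\,1(\text{no critical interval of length}\le q\text{ meets }D_m),\qquad \tilde w_I=\prod_{m=0}^rw_{J_m}\prod_{m=1}^r\beta_m .$$

The variable $\beta_m$ is at most $w_{D_m}$ and depends only on coordinates within distance $q$ of $D_m$. By (13) and Hölder's inequality, any product of at most $4r+2$ factors of the form $w_{J_m}$ or $1+\beta_m$, in either copy, has $L^{1/\varepsilon}$ norm at most $M$.

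Every subinterval of $I$ lies in some $J_m$ or meets some $D_m$. So $w_I\le\tilde w_I$, with equality unless a critical interval longer than $q$ meets some $D_m$. By (11), replacing $w_I,w_{I'}$ by $\tilde w_I,\tilde w_{I'}$ changes $\Xi$ by at most $Mq^{-b_1(1-\varepsilon)}$.

After this replacement, put $B_m=\beta_m(x)\beta_m(x')$ and expand

$$\prod_{m=1}^rB_m=\sum_{N\subset\{1,\dots,r\}}\ \prod_{m\in N}(B_m-1).$$

Suppose that $N$ omits an index $m$. The corresponding integrand is the product of a function of the coordinates to the left of $D_m$ and a function of those to the right. The left factor is

$$\{\varphi(x)-\varphi(x')\}\prod_{j<m}w_{J_j}(x)w_{J_j}(x')\prod_{j\in N,\ j<m}(B_j-1).$$

It changes sign when $x$ and $x'$ are interchanged, so its mean is zero. By Davydov's inequality, the term is at most $M\alpha(q)^{1-2\varepsilon}$ in absolute value.

There remains $N=\{1,\dots,r\}$. Put $V_m=\min(|B_m-1|,1)$, so that $|B_m-1|\le(1+B_m)V_m$. By Hölder's inequality and (A), this term is in absolute value at most

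$$M\Big(E\prod_mV_m\Big)^{1-\varepsilon}\le M\{(EV_1)^r+2r\alpha(q)\}^{1-\varepsilon}.$$

Since $\min(|e^y-1|,1)\le2|y|$ and $k\le n\log n$, (12) gives

$$EV_1\le C(q/n)^{1/2}+2n^{-c}\le Ck^{-c_1}.$$

Thus $(EV_1)^r\le Ck^{-b}$. Adding the bounds, we find $|\Xi|\le Mk^{-b_1(1-2\varepsilon)^2}\le Mk^{-b'}$. The construction is symmetric in time, so the reversed statement also holds. ∎

**5. Proof of Theorem 2.** Let $A\in\mathfrak M_1^m$ and $n\ge2m$. The relative frequency of the translates of $A$ in the sample has variance at most $C_m/n$ under every law of $\mathcal P(a)$. Comparing it with $(P(A)+Q(A))/2$ and using Chebyshev's inequality, we see that

$$d_m(P,Q)\le C_m(n\eta)^{-1/2}\qquad\text{for }Q\in\mathcal U_n(P,\eta). \tag{15}$$

This uses only (1). Together with Lemma 1(iii), it proves (3), and hence the upper bound in (4).

Since $P$ is an inner point, $\alpha_P(k)=O(k^{-b})$ for some $b>\theta$. Fix $b'\in(\theta,b)$. Let $g$ and $\Sigma$ be as in (9), and let $\Theta\subset R^d$ be a bounded set containing $0$. For $u\in\Theta$, apply Lemma 4 to $f=u'g$. One constant $C_0$ serves for all these $u$, and $z_l=1$ when $u=0$.

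Let $Q=Q_{n,u}$ be the patchwork with these densities and with $\rho=K/n$, where $K\ge2C_0$ will be fixed in Step 1. The variable $|I_0|-1$ is a sum of two independent geometric variables. Hence $|I_0|/n$ converges in law to a gamma variable with mean $2/K$, and

$$Ee^{C_0|I_0|/n}\le5\qquad\text{for large }n. \tag{16}$$

*Step 1. The law $Q$ belongs to $\mathcal P(a)$.* Let $A\in\mathfrak M_{-\infty}^0$ and $B\in\mathfrak M_{2k}^\infty$. The conditional covariance in (8) vanishes unless $2k\in I_0$. In that case we integrate out the other blocks and apply (10) with $I'=I=I_0$.

Next, add the cut $(k,k+1)$ to $\omega$. By (10) with $\psi=1$, this changes $Q(A|\omega)$ by at most $C_0k^{-b'}e^{C_0|I_0|/n}$. The result depends only on the cuts to the left of $k$. In the same way, adding the cut $(k-1,k)$ replaces $Q(B|\omega)$ by a function of the cuts to the right of $k$. These two functions are independent. Thus (8) and (16) give

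$$\alpha_Q(2k)\le Ck^{-b'}\qquad(k\ge1)$$

for large $n$, with $C$ independent of $K$. Since $b'>\theta$, we have $\alpha_Q(k)\le a_k$ for $k\ge k_1$, where $k_1$ does not depend on $K$.

By Lemma 4(i) and (ii), if $|I|/n\to t$, then

$$\|z_I-1\|_1\to E|\exp(N(0,\sigma^2t)-\sigma^2t/2)-1| .$$

The right side tends to $0$ with $t$, uniformly in $u\in\Theta$. So we can fix $K$ so large that, for all $u\in\Theta$,

$$3\limsup_nE\|z_{I_0}-1\|_1<\min_{k\le k_1}(a_k-\alpha_P(k)).$$

Lemma 2 now takes care of $k\le k_1$.

*Step 2. The law $Q$ belongs to $\mathcal U_n(P,\eta)$ for some $\eta>0$ and all large $n$.* The probability that $I_0\supset[0,n]$ and $|I_0|\le3n$ has a positive limit. For such a block $I$ and any $A\in\mathfrak M_1^n$,

$$\mu_I(A)+P(A^c)\ge E_P\min(z_I,1).$$

The right side is bounded away from $0$ by Lemma 4(ii). Hence so is $Q(A)+P(A^c)$, uniformly in $A$.

*Step 3. The change in the distribution function.* By (7),

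$$n^{1/2}(F_Q(t_i)-F_P(t_i))_{i\le d}=K\sum_{l\ge1}\rho(1-\rho)^{l-1}E_P\,z_l\,n^{-1/2}S_l(g).$$

Let $l/n\to t$. The variables $z_ln^{-1/2}S_l(g)$ are bounded in $L^{4/3}$. By Lemma 1(ii) and Lemma 4(ii), their means tend to $t\Sigma u$. For all $l$, these means are bounded by $C(l/n)^{1/2}e^{C_0l/n}$. Dominated convergence gives

$$n^{1/2}(F_Q(t_i)-F_P(t_i))_{i\le d}\to K\int_0^\infty Ke^{-Kt}\,t\,\Sigma u\,dt=\Sigma u . \tag{17}$$

*Step 4. The likelihood ratio.* Put $k=\lfloor n^{1/4}\rfloor$, and add cuts at both ends of $[1-k,n+k]$. Let $Q^*_{n,u}$ be the resulting joint law of $\omega$ and $x_{1-k},\dots,x_{n+k}$. Apply (10) once in each direction of time and use (16). This shows that the laws of $x_1,\dots,x_n$ under $Q_{n,u}$ and $Q^*_{n,u}$ differ by $O(k^{-b'})$ in total variation.

The ratio $dQ^*_{n,u}/dQ^*_{n,0}$ is the product of the $z_I$ over the blocks of $[1-k,n+k]$. The number of these blocks is bounded in probability. Under $Q^*_{n,0}$, given $\omega$, they are independent and follow $P$. So Lemma 4(ii) and Lemma 1(ii) show that the laws $Q^*_{n,u}$ satisfy (5), with

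$$\Delta_n=n^{-1/2}\sum_{i=1-k}^{n+k}g(x_i).$$

*Step 5. Conclusion.* Given $\varepsilon>0$, take for $\Theta$ the finite set in (C). Since $\ell$ is bounded, Steps 1–4 give, for all small $\eta$,

$$\liminf_nR_n(\mathcal U_n(P,\eta))\ge E\,\ell\big(\max_{i\le d}|Y_P(t_i)|\big)-\varepsilon .$$

As $\varepsilon$ and the $t_i$ are arbitrary, (4) follows.

For the last assertion we use Bickel's characteristic function argument, with the unit ball as $\Theta$. Put $W_n=n^{1/2}(T_n(t_i)-F_P(t_i))_{i\le d}$. Under $Q^*_{n,0}$, a subsequence of $(W_n,\Delta_n)$ converges in law to some $(W,\Delta)$. By Steps 1–4, the hypothesis on $T_n$, and Le Cam's third lemma,

$$E\exp(iy'W+u'\Delta-\tfrac12u'\Sigma u)=e^{iy'\Sigma u}\,\hat{\mathcal L}(y)\qquad(y\in R^d,\ |u|\le1).$$

Both sides are entire functions of $u$. Setting $u=-iy$ gives

$$\hat{\mathcal L}(y)=e^{-y'\Sigma y/2}\,Ee^{iy'(W-\Delta)},$$

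and the proof is complete. ∎

**6. Exponential rates.** It is known that empirical estimators can be improved in models with a special structure, such as linear processes [16]. We now show that a mixing bound alone can have this effect.

**Theorem 3.** *Let $a_k=a_0\exp(-ck^\gamma)$, where $a_0,c>0$ and $0<\gamma\le1$, and let $\varepsilon>0$. There is an inner point $P$ of $\mathcal P(a)$ under which the $x_j$ are pairwise independent and uniform on $[0,1]$, so that $Y_P$ is the Brownian bridge, and there are estimators $T_n$ such that*

$$\limsup_{n\to\infty}R_n(T_n,\mathcal U_n(P,\eta))\le\varepsilon\qquad\text{for every }0<\eta<1 .$$

*The estimators can be chosen so that $n^{1/2}\|T_n-F_n\|$ is bounded by a constant.*

The estimators are designed for the neighborhoods of $P$. Theorem 2 excludes even such estimators, at this very same $P$, when only a polynomial bound having $P$ as an inner point is known. We do not decide the rates lying between the powers and the functions $\exp(-ck^\gamma)$.

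In our example, the leading digits of $x_0$ can be recovered from the remote past and the remote future together. Mixing sequences with a property of this kind were constructed by Bradley [4]. We obtain it from the inner product modulo 2, as it is used in randomness extraction [7]. The point is that $P$ pays for the recovery with dependence at lag $k$, while the model constrains it at lag $2k$.

**Proof.** *Construction.* Choose $c<c_1<c_2<2^\gamma c$. Put $e_k=\exp(-c_2k^\gamma)$ and $N_k=\lceil2\log_2(1/e_k)\rceil$. For binary strings $u=(u_0,\dots,u_{N_k})$ and $v=(v_0,\dots,v_{N_k})$, let

$$H_k(u,v)=(-1)^{u_0+v_0+u_1v_1+\dots+u_{N_k}v_{N_k}}.$$

Every row and every column of $H_k$ has mean zero. By the orthogonality of characters, $H_k$, as a kernel on $L^2$ of the uniform law, has operator norm $2^{-N_k/2}\le e_k$.

Let $D$ and $k_0$ be large integers. Let $\xi_t$, $t\in Z$, be independent and uniform on $\{0,1\}^D$. Let $\chi_k$, $k\ge k_0$, run periodically through the nontrivial characters of $\{0,1\}^D$. Given $\{\xi_t\}$, choose independently, for every $t$ and every $k\ge k_0$, a pair of strings $(U_{t,k},V_{t,k})$ with density

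$$1+\chi_k(\xi_t)H_k(u,v)$$

with respect to the uniform law. Then

$$H_k(U_{t,k},V_{t,k})=\chi_k(\xi_t)\quad\text{a.s.}, \tag{18}$$

while each of the two strings alone is uniform and independent of $\{\xi_t\}$. Store $U_{t,k}$ at time $t-k$ and $V_{t,k}$ at time $t+k$. Let the binary digits of $x_t\in[0,1]$ be $\xi_t$, followed by the strings stored at time $t$ in a fixed order. This defines a strictly stationary law $P$ with uniform marginals.

Two times $s\ne s'$ hold at most one complete pair, namely the one with $t=(s+s')/2$ and $k=|s-s'|/2$. Averaging over this $\xi_t$ makes that pair uniform. So $x_s$ and $x_{s'}$ are independent.

*The mixing rate.* Let $A\in\mathfrak M_{-\infty}^0$ and $B\in\mathfrak M_m^\infty$. We may assume that they depend on finitely many digits. Call $(t,k)$ *split* if $t-k\le0$ and $t+k\ge m$, that is, if $k\ge j(t)=\max(t,m-t)$.

Let $P'$ be the law obtained by replacing the split pairs by independent uniform strings. Under $P'$, the past, the future, and the variables $\xi_t$ with $0<t<m$ are independent. The past and the future keep their laws. Moreover,

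$$P(A\cap B)=E_{P'}\,1_A1_B\prod\{1+\chi_k(\xi_t)H_k(U_{t,k},V_{t,k})\},$$

where the product is over the finitely many relevant split pairs.

Expand the product. The empty set of pairs contributes $P(A)P(B)$. For a nonempty set $S$, condition on everything except its strings. Then $1_A$ is a function of the $U$'s and $1_B$ is a function of the $V$'s. Operator norms multiply under tensor products, so the term is at most $\prod_{(t,k)\in S}e_k$ in absolute value. The term vanishes if some $t$ with $0<t<m$ occurs exactly once in $S$, because $\chi_k(\xi_t)$ has mean zero.

Put $E_j=\sum_{k\ge\max(j,k_0)}e_k$, and take $k_0$ so large that $E_0\le1$. The nonempty sets of split pairs with a given $t$ have total weight at most $2E_{j(t)}$. Those with at least two elements have total weight at most $E_{j(t)}^2$. Therefore

$$\alpha_P(m)\le\exp\Big(4\sum_{j\ge m}E_j+mE_{\lceil m/2\rceil}^2\Big)-1 .$$

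Since $2(m/2)^\gamma\ge m^\gamma$, this is $O(\exp(-c_1m^\gamma))$, uniformly in $k_0$. For each $m$ it tends to $0$ as $k_0\to\infty$. So $P$ is an inner point when $k_0$ is large.

*The neighboring laws.* Let $Q\in\mathcal U_n(P,\eta)$. Constants may now depend on $\eta$ and $D$. Under $Q$, read $\xi_t$ and the strings from the digits of the fractional parts of the observations.

Fix a nontrivial character $\chi$. Since $2^\gamma c>c_2$, we can choose $k$ of order $(\log n)^{1/\gamma}$ such that

$$\chi_k=\chi,\qquad a_{2k}/e_k\le1/n .$$

Let $G_t$ be the event that $0<x_t<1$ and that the equation in (18) holds for $(t,k)$. Put $p=Q(G_0^c)$. Take $N=\lfloor n/8k\rfloor$ times $t$ in $(k,n-k]$, spaced $4k$ apart. Under $P$, all the corresponding events $G_t$ occur. Hence

$$\eta\le Q\Big(\bigcap G_t\Big)\le(1-p)^N+Na_{2k}.$$

As $Na_{2k}\to0$, it follows that $p\le Ck/n$.

Let $\pi,\pi'$ be the laws of $U_{0,k},V_{0,k}$ under $Q$, and let $\Lambda$ be their joint law minus $\pi\otimes\pi'$. These strings are read from $x_{-k}$ and $x_k$. With independent random signs $\epsilon_v$, the inequalities of Cauchy and Khintchine give, as in [3],

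$$\sum_{u,v}|\Lambda(u,v)|\le C2^{N_k/2}\,E\sum_u\Big|\sum_v\epsilon_v\Lambda(u,v)\Big|\le C\,a_{2k}/e_k\le C/n .$$

Because the rows and columns of $H_k$ have mean zero, $\int H_k\,d(\pi\otimes\pi')$ is unchanged when the uniform law is subtracted from both $\pi$ and $\pi'$. By (15), this integral is at most $4d_1(P,Q)^2\le C/n$ in absolute value. Altogether,

$$|E_Q\chi(\xi_0)|\le2p+|E_QH_k(U_{0,k},V_{0,k})|\le Ck/n .$$

This holds for every nontrivial $\chi$, and $Q(x_0\notin(0,1))\le p$. By Fourier inversion on $\{0,1\}^D$,

$$\sup_{Q\in\mathcal U_n(P,\eta)}\ \max_{0\le j\le2^D}|F_Q(j2^{-D})-j2^{-D}|\le C(\log n)^{1/\gamma}/n . \tag{19}$$

*The estimator.* Let $t^-$ be the largest of the points $j2^{-D}$, $0\le j\le2^D$, which does not exceed $t$. For $t<0$, let $t^-=0$. Put

$$T_n^0(t)=F_n(t)-F_n(t^-)+t^- .$$

By (19), uniformly in $t$ and in $Q\in\mathcal U_n(P,\eta)$,

$$n^{1/2}(T_n^0(t)-F_Q(t))=Y_n(t)-Y_n(t^-)+o(1),\qquad |F_Q(t)-F_Q(t^-)|\le2^{-D}+o(1).$$

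Lemma 1(i) is uniform on $\mathcal P(a)$. So $D$ can be chosen at the outset, depending only on $a$, $\ell$ and $\varepsilon$, so that the limiting risk of $T_n^0$ is at most $\varepsilon/2$.

Finally, let $T_n=T_n^0$ if $n^{1/2}\|T_n^0-F_n\|\le L$, and $T_n=F_n$ otherwise. On $\mathcal U_n(P,\eta)$, (19) gives $n^{1/2}\|T_n^0-F_n\|\le\|Y_n\|+o(1)$. By Lemma 1, $\|Y_n\|$ is bounded in probability, uniformly on $\mathcal P(a)$. For a large $L$ which does not depend on $\eta$, the change from $T_n^0$ to $T_n$ therefore adds at most $\varepsilon/2$ to the limiting risk. ∎
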